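# Truthful-in-Expectation Location of Several Facilities with Private Doubly-Peaked Costs: Finite Ratios Exist, Constant Ratios Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the facility location model of Cole and Jangir, each of $n$ agents has a public location and a private preferred distance, at most $B$, to the nearest facility. Her cost is the difference between the actual and the preferred distance. The known guarantees have an additive error of order $nB$. For $k\ge2$ facilities the known algorithm ignores the bids, and it was left open whether a truthful mechanism can use them to do better.

We show that the additive error can be removed altogether. For every $k$ and every norm on $\mathbb R^d$, with facilities allowed anywhere, we give a truthful-in-expectation mechanism of expected social cost at most $e^{2n}\,\mathrm{OPT}$. A second such mechanism has expected cost at most $\min\{\mathrm{OPT}+2nB,\ \rho\,\mathrm{OPT}+\varepsilon nB\}$, where $\varepsilon>0$ is arbitrary and $\rho$ depends only on $k$, $d$ and $\varepsilon$.

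Conversely, for $k\ge2$ and $n\ge 2k$, every truthful-in-expectation mechanism has ratio $\Omega(n^{1/3})$, both in 1D and in 2D with $L_1$ or $L_2$ distances. In these settings, for fixed $k\geq 2$, an additive error of $o(nB)$ is attainable exactly when the multiplicative factor tends to infinity.

**Keywords:** Facility Location · Mechanism Design without Money · Doubly-Peaked Preferences · Randomized Mechanisms

## 1 Introduction

Procaccia and Tennenholtz [15] made facility location the standard test case for approximate mechanism design without money. Agents report their positions, and a planner places facilities so as to keep the total distance small. For one facility on a line, the median is both truthful and optimal [13]. For several facilities truthfulness and optimality conflict, and one asks for the best approximation ratio.

People often want a school or a fire station to be nearby but not next door. Filos-Ratsikas et al. [6] modeled this with a preferred distance shared by all the agents. Cole and Jangir [4] pointed out that in such applications the addresses are on record, while the tastes are not. In their model the locations are public and each agent bids her own preferred distance $b_i\le B$.

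For one facility, they proved that the best additive error is $\Theta(nB)$, and they designed a mechanism that benefits from the bids on favorable instances. For $k$ facilities on a line, they showed that the $k$-Median algorithm, which discards the bids, costs at most $\mathrm{OPT}+2nB$. They asked whether a truthful mechanism can use the bids to improve on it.

### 1.1 Additive and Multiplicative Guarantees

An additive error of $nB$ allows every agent's distance to be off by the whole range of possible preferences. Such a guarantee says little when some placement suits almost everyone. A multiplicative guarantee is strongest in exactly that case. The ratios proved in [4, 6], however, require adding a constant $c>0$ to each agent's cost, and they diverge as $c\to0$.

It is not obvious that any finite ratio is possible when $c=0$. Serial dictatorship finds a placement of cost zero whenever one exists, but it is unstable. Take two facilities and agents at $-1$, $1$ and $100$, with preferred distances $1$, $1-\delta$ and $0$. The optimum is at most $\delta$. Yet satisfying the first two agents exactly uses both facilities, and leaves the third agent with a cost of at least $98$.

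### 1.2 Our Results

Throughout, truthful means truthful in expectation, facilities may be placed anywhere, and no constant is added to the costs.

- **A finite ratio always exists.** For every $k$ and every norm on $\mathbb R^d$, there is a truthful mechanism with ratio $e^{2n}$ (Theorem 2). It needs no bound $B$. If the agents occupy only $s$ distinct locations, a variant has ratio $2ne^{2s}$ (Corollary 1).
- **The bids help, for every $k$.** In the same spaces, for preferred distances in $[0,B]$ and every $\varepsilon\in(0,1]$, a truthful mechanism has expected cost at most $\min\{\mathrm{OPT}+2nB,\ \rho\,\mathrm{OPT}+\varepsilon nB\}$. Here $\rho$ depends on $k,d,\varepsilon$ but not on $n$ (Theorem 3). This answers the question of [4] for randomized mechanisms.
- **No constant ratio exists.** For $k\ge2$ and $n\ge2k$, in 1D and in 2D with $L_1$ or $L_2$ distances, every truthful mechanism has ratio $\Omega(n^{1/3})$. For a fixed factor $\rho$ and large $n$, the additive error is $\Omega(nB/\rho^5)$ (Theorem 1).

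Our mechanisms minimize a weighted sum of the costs, with independent log-uniform weights. We show that this makes the expected gain from a lie a small fraction of the size of the lie, whatever the set of outcomes. We then satisfy one random agent exactly, which makes the expected loss from a lie larger than that gain.

The results concern incentives only, and we make no claim of computational efficiency. The upper and lower bounds on the ratio are also far apart, unless the number of distinct locations is small.

### 1.3 Related Work

The closest work is [4]. We know of no earlier finite ratio, and no earlier super-constant lower bound, for two or more facilities in its model. Gruszecki and Anshelevich [9] also study public locations with private costs, but there each agent has one of two cost types.

With private locations and ordinary distance costs, randomized mechanisms achieve constant ratios for two facilities [11, 12] and, on the line, for three [1, 10]. Theorem 1 shows that these results have no analog here. For arbitrary $k$ on the line, the Equal Cost mechanism has ratio at most $n$ in that model [8].

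Several of our ingredients have precedents.

- Starting from a uniformly random agent goes back at least to Lu et al. [11]. We take the word *anchor* from [1].
- The winner-imposing mechanisms of Fotakis and Tzamos [7] compel a selected agent to use the facility she asked for. Public locations give us the same effect without compulsion, because we can keep the other facilities away from her.
- Nissim et al. [14] obtain exact truthfulness by mixing an almost truthful mechanism with one that penalizes lies. Their general construction uses finite type spaces and has an additive error. We follow the same outline, but with continuous types we need the gain to be proportional to the lie.
- Minimizing absolute error over a *convex* class is truthful [5], also with weights and a convex regularizer [3]. Our sets of achievable distance vectors are not convex.
- Babaioff et al. [2] rescale bids at random in order to compute payments implicitly. We rescale weights at random in order to do without payments.

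### 1.4 Roadmap

Section 2 sets up the model and Section 3 proves the lower bound in 1D. Section 4 gives the mechanism with a finite ratio, and Section 5 its sampled version. Section 6 combines the upper and lower bounds. The appendix contains the 2D lower bound and a sampling estimate.

## 2 Preliminaries

Fix a norm on $\mathbb R^d$. Agent $i\in\{1,\dots,n\}$ has a public location $x_i\in\mathbb R^d$ and a private preferred distance $b_i\ge0$. Preferred distances and bids lie in $[0,B]$, except in Section 4, where no upper bound is needed.

A *placement* is a tuple $Y=(y_1,\dots,y_k)$ of points of $\mathbb R^d$, not necessarily distinct. We write
$$
\operatorname{dist}_i(Y)=\min_{r}\|x_i-y_r\|,\qquad
\operatorname{cost}_i(Y)=|\operatorname{dist}_i(Y)-b_i|,\qquad
\operatorname{SC}(Y)=\sum_i\operatorname{cost}_i(Y).
$$

Let $D=\max_{i,j}\|x_i-x_j\|$. A facility at distance more than $\operatorname{dist}_j(Y)+2D$ from $x_j$ is nobody's nearest facility. It can be moved onto the facility nearest to $x_j$ without changing any $\operatorname{dist}_i$; we call this *pruning*. By pruning and compactness, the social cost $\operatorname{SC}$ attains its minimum $\mathrm{OPT}$ at some placement $Y^*$.

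A mechanism maps the locations and bids to a distribution over placements. It is *truthful in expectation* if, whatever the others bid, each agent minimizes her expected cost by bidding $b_i$. It has *ratio* $\rho$ if $\mathbb E[\operatorname{SC}]\le\rho\,\mathrm{OPT}$ on every instance, including those with $\mathrm{OPT}=0$.

### 2.1 Partial Group Strategy Proofness

The following fact is due to Lu et al. [11], and was adapted to this model in [4].

**Lemma 1.** *Under a truthful-in-expectation mechanism, a group of agents with the same location and the same preferred distance cannot lower their expected cost by misreporting together.*

*Proof.* Change their bids one at a time. No change lowers the expected cost of the agent who makes it, and all the members have the same cost function. ∎

## 3 Hardness: A Polynomial Lower Bound for Two or More Facilities

**Theorem 1.** *There is an absolute constant $\alpha>0$ such that the following holds in 1D, and in 2D with $L_1$ or $L_2$ distances. Let $k\ge2$, $n\ge2k$ and $1\le\rho\le\alpha n^{1/3}$. For every truthful-in-expectation mechanism there is an instance with $n$ agents, at no more than $k+6$ distinct locations, on which*
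$$
\mathbb E[\operatorname{SC}]>\rho\,\mathrm{OPT}+\frac{\alpha\,nB}{\rho^5}.
$$

We prove the 1D case here. Appendix A.1 gives the changes for 2D.

The proof uses large groups of agents to confine the mechanism to three outcomes $O$, $A_1$ and $A_2$. Two small groups compete over these outcomes. Group $i$ may have a large stake in the choice between $O$ and $A_i$, and it slightly prefers $O$ to the other group's outcome. We show that Group $i$ can then obtain $A_i$ even when it barely prefers $A_i$ to $O$. This cannot hold for both groups at once.

**The instances.** Scale so that $B=4$. We do not optimize constants. Take $\alpha=10^{-22}$ and
$$
\tau=\frac1{1000\rho},\qquad \lambda=1-\tau,\qquad \eta=\frac{\tau^2}{1000},\qquad g=\Big\lfloor\frac{n}{10^{12}\rho^3}\Big\rfloor .
$$
Then $g\ge1$ and $\alpha nB/\rho^5\le\eta g$. For $u_1,u_2\in[-1-\tau,\lambda]$, the instance $\mathcal I(u_1,u_2)$ has the following agents.

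- *Group 1* has $g$ agents at $3+\tau$, with preferred distance $2-u_1$.
- *Group 2* has $g$ agents at $4-\tau$, with preferred distance $3+u_2$.
- For $r=1,\dots,k-2$, one *remote* agent is at $100nr$, with preferred distance $0$.
- The remaining agents, at least $n/3$ of them, are split as evenly as possible into two *heavy groups* at $1$ and $7$, with preferred distance $1$.

We will use only that each heavy group has at least $n/20$ members.

A placement is *canonical* if it has a facility at each remote agent, one facility in $\{0,2\}$ and one in $\{6,8\}$. The heavy and remote agents then have cost zero. The other costs follow by direct calculation.

**Observation 1.** *The canonical placements give three outcomes, with the following costs per agent.*

| Outcome | Facilities | Group 1 | Group 2 |
|---|---|---|---|
| $O$ | $\{0,6\}$ | $\lvert u_1+\lambda\rvert$ | $\lvert u_2+\lambda\rvert$ |
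| $A_1$ | $\{2,6\}$ or $\{2,8\}$ | $\lvert u_1-\lambda\rvert$ | $\lvert u_2+1+\tau\rvert$ |
| $A_2$ | $\{0,8\}$ | $\lvert u_1+1+\tau\rvert$ | $\lvert u_2-\lambda\rvert$ |

For any placement $Y$, let $v(Y)$ be the largest of the following numbers: the cost of each heavy agent, and $1/n$ times the cost of each remote agent. Then $v(Y)\le20\operatorname{SC}(Y)/n$.

**Observation 2.** *Every placement $Y$ can be rounded to a canonical placement, by a rule independent of $u_1,u_2$, so that the distances of Groups 1 and 2 change by at most $9v(Y)$.*

*Proof.* Write $v=v(Y)$. Suppose $v\le1/2$. Each remote agent has her own facility within distance $n/2$, so $k-2$ facilities lie beyond $50$. One of the other two is within $v$ of $0$ or $2$, and the last is within $v$ of $6$ or $8$. Round to those points.

If $v>1/2$, round to $O$. Both groups are within distance $3$ of the heavy group at $1$, so their distances in $Y$ lie in $[0,4+v]$. Their distances in $O$ lie in $[0,3]$. The change is at most $4+v\le9v$. ∎

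Suppose now that a truthful-in-expectation mechanism satisfies
$$
\mathbb E[\operatorname{SC}]\le\rho\,\mathrm{OPT}+\eta g \tag{1}
$$
on all these instances. Let $p_i(u_1,u_2)$ be the probability that its output on $\mathcal I(u_1,u_2)$ is rounded to $A_i$.

**Lemma 2.** *Let $\{i,j\}=\{1,2\}$ and $|u_i|\le\lambda$. Let $p$ denote the probabilities on $\mathcal I(u_1,u_2)$, and $p'$ those on an instance that differs from it only in $u_i$. Then*
$$
u_i\,p_i-\tau p_j\ \ge\ u_i\,p_i'-\tau p_j'-\eta. \tag{2}
$$
*If a canonical outcome $X$ has social cost zero in the second instance, then (2) also holds with $p'$ replaced by the point mass on $X$.*

*Proof.* Outcome $O$ shows that $\mathrm{OPT}\le4g$ in every instance, so (1) gives $\mathbb E[\operatorname{SC}]\le5\rho g$. By Observation 2, rounding changes the expected cost of a Group $i$ agent, whatever her preferred distance, by at most $900\rho g/n\le\eta$.

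By Observation 1, her expected cost after rounding is
$$
u_i+\lambda-2(u_ip_i-\tau p_j).
$$
If her group misreports, it is the same expression with $p'$ in place of $p$. By Lemma 1, the first expression exceeds the second by at most $2\eta$. This is (2).

For the last claim, let $b$ be her true preferred distance and $b'$ her bid in the second instance. By (1), the expected difference between her distance and $b'$ in that instance is at most $\eta$. Her true expected cost there is therefore at most $|b-b'|+\eta$. Since $|b-b'|$ is her true cost in $X$, the same comparison applies. ∎

*Proof of Theorem 1 in 1D.* It suffices to derive a contradiction from (1). Let $\sigma=\tau^2/10$ and $\theta=\tau/10$. Note that $\eta=0.001\tau^2\le10^{-6}\tau$.

*Step 1.* In $\mathcal I(\lambda,-\lambda)$, outcome $A_1$ has social cost $2\tau g$. By (1), the expected cost of a Group 1 agent after rounding is at most $2\rho\tau+2\eta$. It is also at least $2\lambda(1-p_1)$. Hence
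$$p_1(\lambda,-\lambda)\ge0.998.$$
Group 2 can change $u_2$ to $-1-\tau$, which gives $A_1$ social cost zero. By Lemma 2, $-\lambda p_2-\tau p_1\ge-\tau-\eta$. Therefore
$$p_2(\lambda,-\lambda)\le0.003\tau.$$

*Step 2.* In $\mathcal I(\sigma,-\lambda)$, Group 1 can change $u_1$ to $\lambda$. By (2) and Step 1, $\sigma p_1\ge0.998\sigma-0.003\tau^2-\eta$. Therefore
$$p_1(\sigma,-\lambda)\ge0.958.$$

*Step 3.* In $\mathcal I(-\lambda,-\theta)$, Group 2 can change $u_2$ to $-\lambda$, which gives $O$ social cost zero. By Lemma 2, $-\theta p_2-\tau p_1\ge-\eta$. Therefore
$$p_2(-\lambda,-\theta)\le0.01\tau.$$

*Step 4.* In $\mathcal I(\sigma,-\theta)$, Group 1 can change $u_1$ to $-\lambda$. By (2) and Step 3, $\sigma-\tau p_2\ge-0.01\tau^2-\eta$. Therefore
$$p_2(\sigma,-\theta)\le0.111\tau.$$

*Step 5.* In $\mathcal I(\sigma,-\lambda)$, Group 2 can change $u_2$ to $-\theta$. By Step 2, the left side of (2) is at most $-0.958\tau$. By Step 4, the right side is at least $-0.111\tau-\tau p_1(\sigma,-\theta)-\eta$. Therefore
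$$p_1(\sigma,-\theta)\ge0.84.$$

*Step 6.* In $\mathcal I(\sigma,-\theta)$, Group 2 can change $u_2$ to $\sigma$. By Step 5, the left side of (2) is at most $-0.84\tau$. The right side is at least $-\theta-\tau p_1(\sigma,\sigma)-\eta$. Therefore
$$p_1(\sigma,\sigma)>0.7.$$

These steps use only (1), the table in Observation 1, the bound on the rounding error, and Lemma 2. All four are symmetric in the two groups. Hence $p_2(\sigma,\sigma)>0.7$ as well, contradicting $p_1+p_2\le1$. ∎

## 4 The Random-Weights Mechanism

**Theorem 2.** *For every $k\ge1$ and every norm on $\mathbb R^d$, there is a truthful-in-expectation mechanism with $\mathbb E[\operatorname{SC}]\le e^{2n}\,\mathrm{OPT}$ on every instance with $n$ agents. The preferred distances may be arbitrary nonnegative numbers.*

We first show that any one agent can be satisfied exactly at a limited cost to the others. Let
$$
\mathcal F_j=\{Y:\ \operatorname{dist}_j(Y)=b_j\ \text{ and }\ \|y_r-x_j\|\le b_j+2D\text{ for all }r\}.
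$$
This set is nonempty and compact. It depends only on the locations and on $b_j$.

**Lemma 3.** *For every placement $Y$ and agent $j$, there is $Y'\in\mathcal F_j$ with $|\operatorname{dist}_i(Y')-\operatorname{dist}_i(Y)|\le\operatorname{cost}_j(Y)$ for all $i$.*

*Proof.* If $\operatorname{dist}_j(Y)\ge b_j$, move a nearest facility straight toward $x_j$ until it is at distance $b_j$. Otherwise, push every facility that is closer than $b_j$ straight away from $x_j$, out to distance $b_j$. A facility at $x_j$ may be pushed in any direction.

In both cases $j$'s distance becomes $b_j$, and no facility moves by more than $\operatorname{cost}_j(Y)$. So no agent's distance changes by more than this amount. Pruning then gives a placement in $\mathcal F_j$. ∎

Let $Y_j\in\mathcal F_j$ be obtained from $Y^*$ by Lemma 3. Then $\operatorname{SC}(Y_j)\le\mathrm{OPT}+n\operatorname{cost}_j(Y^*)$, so
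$$
\frac1n\sum_j\operatorname{SC}(Y_j)\le2\,\mathrm{OPT}. \tag{3}
$$

We state the mechanism with three parameters, which Section 5 will need:

- a list $i_1,\dots,i_m$ of agents, possibly with repeats, chosen without reading the bids;
- a continuous *penalty* $H$ on placements, which does not depend on the bids;
- for each agent $j$, a nonempty compact *range* $\mathcal R_j\subseteq\mathcal F_j$, which depends on no bid other than $j$'s.

For Theorem 2, the list is $1,\dots,n$, the penalty is zero, and $\mathcal R_j=\mathcal F_j$.

> **Mechanism 1: Random-Weights.** Costs and ranges are computed from the bids.
>
> 1. Choose a uniformly random entry of the list. Call this agent $j$ the *anchor*.
> 2. Let $T=2m-1$. Give each agent $i$ an independent weight $w_i$, with $\ln w_i$ uniform on $[0,T]$.
> 3. Output a placement $Y\in\mathcal R_j$ that minimizes
> $$\Phi(Y)=\frac1m\sum_{s=1}^m w_{i_s}\operatorname{cost}_{i_s}(Y)+H(Y).$$

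Ties are broken lexicographically, which makes the output a measurable function of the weights.

For fixed weights, a tiny lie can make the minimizer jump and bring the liar a large gain. The next lemma shows that this effect is small on average. It needs no convexity.

**Lemma 4.** *Let $c,\tilde c,h$ be continuous functions on a nonempty compact set $\mathcal R$, with $|c-\tilde c|\le\delta$ everywhere. For $t>0$, let $P_t$ minimize $c+th$ and let $Q_t$ minimize $\tilde c+th$, both chosen measurably. If $\ln(1/t)$ is uniform on $[0,T]$, then*
$$
\mathbb E[c(P_t)]\le\mathbb E[c(Q_t)]+\frac{2\delta}{T}.
$$

*Proof.* Define
$$
F(t)=\min_{\mathcal R}\,(c+th),\qquad G(t)=\min_{\mathcal R}\,(\tilde c+th).
$$
Then $|F-G|\le\delta$. Since $h$ is bounded, $F$ and $G$ are Lipschitz, and hence absolutely continuous.

The affine function $s\mapsto c(P_t)+s\,h(P_t)$ lies above $F$ and touches it at $s=t$. So $F'(t)=h(P_t)$ wherever $F$ is differentiable. Likewise $G'(t)=h(Q_t)$ almost everywhere.

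Since $P_t$ minimizes $c+th$, for almost every $t$ we have
$$
c(P_t)-c(Q_t)\le t\,\big(h(Q_t)-h(P_t)\big)=t\,\big(G'(t)-F'(t)\big).
$$
The density of $t$ is $1/(Tt)$ on $[e^{-T},1]$. The factor $t$ therefore cancels:
$$
\mathbb E[c(P_t)-c(Q_t)]\le\frac1T\int_{e^{-T}}^1(G'-F')\,dt
=\frac{(G-F)(1)-(G-F)(e^{-T})}{T}\le\frac{2\delta}T. \qquad\blacksquare
$$

In our application, $t\,h$ is the payment that a weighted VCG mechanism would charge the agent. The proof shows that this payment, averaged over her weight, barely depends on her bid.

**Lemma 5.** *Random-Weights is truthful in expectation.*

*Proof.* Fix the list and the other agents' bids. An agent who is not listed has no influence. Suppose agent $i$ is listed $r\ge1$ times and bids $b_i'$ instead of $b_i$. Let $\delta=|b_i-b_i'|$.

With probability $r/m\ge1/m$ she is the anchor. Her distance then equals her bid, so the lie raises her cost from $0$ to $\delta$.

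Otherwise, condition on the anchor $j\ne i$ and on all the weights except $w_i$. The range $\mathcal R_j$ does not depend on her bid. Let $c$ and $\tilde c$ be her true and reported cost functions, so that $|c-\tilde c|\le\delta$. Put $t=1/w_i$ and
$$
h(Y)=\frac1r\Big(\sum_{s:\,i_s\ne i}w_{i_s}\operatorname{cost}_{i_s}(Y)+mH(Y)\Big).
$$
The mechanism minimizes $c+th$ if she is truthful, and $\tilde c+th$ if she lies. By Lemma 4, the lie lowers her expected cost by at most $2\delta/T$.

Altogether, the lie raises her expected cost by at least
$$
\frac\delta m-\Big(1-\frac1m\Big)\frac{2\delta}{2m-1}=\frac{\delta}{m(2m-1)}\ge0. \qquad\blacksquare
$$

*Proof of Theorem 2.* Truthfulness is Lemma 5. All the weights lie in $[1,e^T]$, and $Y_j\in\mathcal F_j$. So when the anchor is $j$, the output $Y$ satisfies
$$
\operatorname{SC}(Y)\le n\Phi(Y)\le n\Phi(Y_j)\le e^T\operatorname{SC}(Y_j).
$$
By (3), $\mathbb E[\operatorname{SC}]\le2e^{2n-1}\,\mathrm{OPT}\le e^{2n}\,\mathrm{OPT}$. ∎

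The exponent need only count the distinct locations.

**Corollary 1.** *In the setting of Theorem 2, if the agents occupy $s$ distinct locations, there is a truthful-in-expectation mechanism with ratio $2ne^{2s}$.*

*Proof.* Let $S$ contain the lowest-numbered agent at each location, and run the mechanism of Theorem 2 on $S$ alone. Then $\mathbb E\sum_{a\in S}\operatorname{cost}_a(Y)\le e^{2s}\,\mathrm{OPT}$. If $i$ shares her location with $a\in S$, then
$$
\operatorname{cost}_i(Y)\le\operatorname{cost}_a(Y)+|b_i-b_a|\le\operatorname{cost}_a(Y)+\operatorname{cost}_a(Y^*)+\operatorname{cost}_i(Y^*).
$$
Summing over $i$ gives $\mathbb E[\operatorname{SC}]\le(ne^{2s}+n+1)\,\mathrm{OPT}\le 2ne^{2s}\,\mathrm{OPT}$. ∎

In the settings of Theorem 1, with the number of locations bounded by a constant $s\ge k+6$, the best ratio thus lies between $\Omega(n^{1/3})$ and $O(n)$.

## 5 The Sampled-Weights Mechanism

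Consulting only a sample of the agents removes the dependence of the factor on $n$, at the price of a small additive error.

**Theorem 3.** *Let $k\ge1$ and $\varepsilon\in(0,1]$, fix a norm on $\mathbb R^d$, and let the preferred distances lie in $[0,B]$. There is a truthful-in-expectation mechanism with*
$$
\mathbb E[\operatorname{SC}]\le\min\{\mathrm{OPT}+2nB,\ \ \rho\,\mathrm{OPT}+\varepsilon nB\}
$$
*on every instance, where $\ln\rho=O\big(kd\,\varepsilon^{-2}\log(2k/\varepsilon)\big)$.*

A sample can miss a few agents who are very far from every facility. But the part of the cost that lies beyond distance $B$ is public, so the penalty can account for it exactly. Define
$$
f_Y(i)=\big|\min\{\operatorname{dist}_i(Y),B\}-b_i\big|,\qquad
H(Y)=\frac1n\sum_i\max\{\operatorname{dist}_i(Y)-B,\,0\}.
$$
Since $b_i\le B$, we have $0\le f_Y(i)\le\min\{B,\operatorname{cost}_i(Y)\}$, and
$$
\operatorname{SC}(Y)=\sum_if_Y(i)+nH(Y),\qquad nH(Y)\le\operatorname{SC}(Y)\le nH(Y)+nB. \tag{4}
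$$

The following estimate is proved in Appendix A.2.

**Lemma 6.** *There is $m=O\big(kd\,\varepsilon^{-2}\log(2k/\varepsilon)\big)$, depending only on $k,d,\varepsilon$, with the following property. On every instance, if $i_1,\dots,i_m$ are independent uniformly random agents, then*
$$
\Delta=\sup_Y\Big(\frac1n\sum_if_Y(i)-\frac1m\sum_sf_Y(i_s)\Big)
$$
*has expectation at most $\varepsilon B$.*

Let $Y_H$ be a minimizer of $H$, chosen without reading the bids. One exists by pruning and compactness. Let $H_j=\min_{Y\in\mathcal F_j}H(Y)$.

> **Mechanism 2: Sampled-Weights.**
>
> 1. If $H(Y_H)\ge B/4$, output $Y_H$.
> 2. Otherwise, draw $i_1,\dots,i_m$ as in Lemma 6. Run Random-Weights with this list, the penalty $H$, and the ranges
> $$\mathcal R_j=\{Y\in\mathcal F_j:\ H(Y)\le H_j+B/4\}.$$

*Proof of Theorem 3.* Step 1 and the sample do not use the bids, and $\mathcal R_j$ uses only $j$'s bid. So the mechanism is truthful in expectation by Lemma 5. We prove the cost bounds with $\rho=20e^{2m-1}$.

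Suppose it stops in Step 1. By (4), $\operatorname{SC}(Y_H)\le\mathrm{OPT}+nB$ and $\mathrm{OPT}\ge nB/4$. Hence $\operatorname{SC}(Y_H)\le5\,\mathrm{OPT}$, and both bounds hold. From now on assume $H(Y_H)<B/4$. The anchor $j$ is then a uniformly random agent.

*The first bound.* By (3) and (4), $\mathbb E[H_j]\le\mathbb E[H(Y_j)]\le2\,\mathrm{OPT}/n$. Applying Lemma 3 to $Y_H$ gives $H_j\le H(Y_H)+\operatorname{cost}_j(Y_H)$. So by (4) we also have $\mathbb E[H_j]\le2H(Y_H)+B\le3B/2$. Averaging the two estimates,
$$
\mathbb E[H_j]\le\frac{\mathrm{OPT}}n+\frac{3B}4.
$$
The output lies in $\mathcal R_j$, so by (4) its social cost is at most $nH_j+5nB/4$. Hence $\mathbb E[\operatorname{SC}]\le\mathrm{OPT}+2nB$.

*The second bound.* We first find $Z_j\in\mathcal R_j$ with $\operatorname{SC}(Z_j)\le5\operatorname{SC}(Y_j)$. If $Y_j\in\mathcal R_j$, take $Z_j=Y_j$. Otherwise $\operatorname{SC}(Y_j)\ge nH(Y_j)>nB/4$, and we let $Z_j$ minimize $H$ on $\mathcal F_j$. Then
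$$
\operatorname{SC}(Z_j)\le nH(Y_j)+nB\le5\operatorname{SC}(Y_j).
$$
In both cases $Z_j$ depends only on $j$ and the instance, and not on the rest of the sample.

By (4) and the definition of $\Delta$, the output $Y$ satisfies
$$
\frac{\operatorname{SC}(Y)}n\le\Phi(Y)+\Delta\le\Phi(Z_j)+\Delta
\le e^T\Big(\frac1m\sum_s\operatorname{cost}_{i_s}(Z_j)+H(Z_j)\Big)+\Delta .
$$
Condition on the anchor and on the entry chosen in the list. That entry contributes zero to the sum, and the other entries are independent and uniform. So each of the two terms in parentheses has conditional expectation at most $\operatorname{SC}(Z_j)/n$. By Lemma 6 and (3),
$$
\mathbb E[\operatorname{SC}(Y)]\le2e^T\,\mathbb E[\operatorname{SC}(Z_j)]+\varepsilon nB\le20e^T\,\mathrm{OPT}+\varepsilon nB. \qquad\blacksquare
$$

## 6 Improvement over the k-Median Algorithm

Sampled-Weights keeps, in expectation, the worst-case bound $\mathrm{OPT}+2nB$ of the $k$-Median algorithm. In addition, its expected cost is at most $2\varepsilon nB$ on every instance with $\mathrm{OPT}\le\varepsilon nB/\rho$. The $k$-Median algorithm can cost $nB$ even when $\mathrm{OPT}=0$. This happens when the agents occupy $k$ widely separated locations and all prefer distance $B$.

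Theorems 1 and 3 together determine when an additive error of order $nB$ can be avoided.

**Corollary 2.** *Fix $k\ge2$, and work in 1D or in 2D with $L_1$ or $L_2$ distances. Let $\rho(n)\ge1$. Truthful-in-expectation mechanisms can guarantee*
$$
\mathbb E[\operatorname{SC}]\le\rho(n)\,\mathrm{OPT}+o(n)\,B
$$
*if and only if $\rho(n)\to\infty$.*

*Proof.* If $\rho(n)\to\infty$, apply Theorem 3 with $\varepsilon(n)\to0$ so slowly that its factor is at most $\rho(n)$ for all large $n$. Otherwise, $\rho(n)$ is at most some constant $\rho_0$ for infinitely many $n$. For all large such $n$, Theorem 1 forces an additive error of at least $\alpha nB/\rho_0^5$. ∎

## 7 Conclusion

With public locations and private preferred distances, truthfulness in expectation is compatible with a purely multiplicative guarantee, for any number of facilities in any finite-dimensional normed space. For two or more facilities the ratio must grow at least polynomially in $n$, already on the line.

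We have not determined the rate of growth, which lies between $n^{1/3}$ and $e^{2n}$. The corresponding gap in Theorem 3 is between a polynomial and an exponential dependence on $1/\varepsilon$. We also do not know whether a deterministic mechanism can have a finite ratio for two facilities.

## A Missing Proofs

### A.1 Lower Bounds for 2D

*Proof of Theorem 1 in 2D.* Put the instances of Section 3 on the horizontal axis, but split the heavy agents into six groups. Two groups are at $(1,0)$ and $(7,0)$, with preferred distance $1$. The other four are at $(1,\pm1)$ and $(7,\pm1)$, with preferred distance $\beta=\|(1,1)\|$. Thus $\beta=2$ for $L_1$ and $\beta=\sqrt2$ for $L_2$.

There are $k+6$ locations, and each heavy group has at least $\lfloor n/18\rfloor\ge n/20$ members. Canonical placements still cost the heavy agents nothing, and Observation 1 is unchanged. The rest of Section 3 uses the geometry only through Observation 2, and the case $v>1/2$ of its proof is also unchanged. It remains to treat $v=v(Y)\le1/2$.

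As before, $k-2$ facilities are near the remote agents. Of the other two, one facility $y=(a,z)$ is within $3/2$ of $(1,0)$, and the last is within $3/2$ of $(7,0)$. So $y$ is the nearest facility to $(1,0)$ and to $(1,\pm1)$. In particular, its distances to $(1,1)$ and $(1,-1)$ both lie in $[\beta-v,\beta+v]$.

- For $L_1$, these distances differ by $2\min\{|z|,1\}$. This is at most $2v\le1$, so $|z|\le v$.
- For $L_2$, their squares differ by $4|z|$. This is at most $4\beta v$, so $|z|\le\sqrt2\,v$.

In both cases $|z|\le2v$. The distance from $y$ to $(1,0)$ is within $v$ of $1$, so $|a-1|$ is within $3v$ of $1$. Hence $y$ is within $5v$ of $(0,0)$ or $(2,0)$. In the same way, the last facility is within $5v$ of $(6,0)$ or $(8,0)$. Rounding to these points proves Observation 2. ∎

### A.2 The Sampling Estimate

We use two standard facts [16, Lemmas 26.2 and 26.8]. Let $\xi_1,\dots,\xi_m$ be independent uniform signs.

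- *Symmetrization.* For a uniformly bounded class of functions $f$ and an independent, identically distributed sample $i_1,\dots,i_m$,
$$\mathbb E\sup_f\Big(\mathbb Ef-\frac1m\sum_sf(i_s)\Big)\le2\,\mathbb E\sup_f\frac1m\sum_s\xi_sf(i_s).$$
- *Massart's lemma.* For a set $V$ of $K$ vectors in $[0,B]^m$,
$$\mathbb E\max_{z\in V}\frac1m\sum_s\xi_sz_s\le B\sqrt{\frac{2\ln K}m}.$$

*Proof of Lemma 6.* Fix the sample. By the usual volume argument, a ball of radius $B$ in any norm on $\mathbb R^d$ can be covered by at most $(1+8/\varepsilon)^d\le(9/\varepsilon)^d$ balls of radius $\varepsilon B/4$. Take such a cover around each sampled agent. Let $W$ consist of all the centers, together with one point at distance more than $B$ from every sampled agent.

Given a placement $Y$, move each facility that is within $B$ of a sampled agent to a center at distance at most $\varepsilon B/4$. Move every other facility to the extra point. This changes each $f_Y(i_s)$ by at most $\varepsilon B/4$. There are at most $K=(2m(9/\varepsilon)^d)^k$ placements in $W^k$. The two facts above therefore give
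$$
\mathbb E[\Delta]\le\frac{\varepsilon B}2+2B\sqrt{\frac{2\ln K}m}.
$$
This is at most $\varepsilon B$ once $m\ge32k\varepsilon^{-2}\big(\ln(2m)+d\ln(9/\varepsilon)\big)$, which holds for some $m=O\big(kd\,\varepsilon^{-2}\log(2k/\varepsilon)\big)$. ∎
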